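# Follow the pack: anytime optimal regret for every gap vector with full information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret in stochastic problems with full information depends on the whole vector of gaps $0=\Delta_1\le\dots\le\Delta_K$. At stage $t$ the optimal regret is $\min_j\{t\Delta_j+\sum_{k>j}1/(k\Delta_k)\}$, up to universal constants, the cost of the first stage and the regret of a two-armed problem. The lower bound holds for each gap vector, even if the algorithm knows it. The upper bound is attained by a single anytime algorithm with nothing to tune. Neither follow-the-leader nor exponential weights with predetermined learning rates attains it.

## 1. INTRODUCTION

At each stage $t\ge1$, an agent pulls an arm $\pi_t\in\{1,\dots,K\}$ and then observes the rewards $X_t=(X_t^{(1)},\dots,X_t^{(K)})$ of all arms. The vectors $X_t$ are i.i.d., and arm $k$ has mean $\mu^{(k)}$ and satisfies

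$$\forall y\in\mathbb R,\quad \log\mathbb E\,e^{y(X_t^{(k)}-\mu^{(k)})}\le y^2/8 .$$

The arms may depend on each other in any way, as do experts who predict the same outcome. Let $\mu^*=\max_k\mu^{(k)}$ and $\Delta_k=\mu^*-\mu^{(k)}$. The regret is $R_t=\sum_{s\le t}\Delta_{\pi_s}$.

In the analysis only, the arms are numbered so that $0=\Delta_1\le\dots\le\Delta_K$, with $\Delta_K>0$. We write $\Delta_{\min}$ for the smallest positive gap, $\overline\Delta$ for the average gap and $N(x)$ for the number of arms with gap at most $x$.

Degenne & Perchet (2016) use this problem as a benchmark for bandits. They give three anytime bounds for follow-the-leader (FTL), of orders $\sqrt{t\log K}$, $\log(K)/\Delta_{\min}$ and $\sum_k1/\Delta_k$. None of these implies the other two. We ask what the benchmark really is: *what is the best regret for a given gap vector at a given stage, and does FTL achieve it?*

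Three quantities enter the answer.

**Optimal regret:** $\mathcal R_t$ is the infimum over algorithms of the supremum of $\mathbb ER_t$ over all problems with the given gaps, in any order. The algorithm may depend on $t$ and on the sorted gaps.

**Complexity:**
$$\Phi_t=\min_{x\ge0}\{tx+S(x)\},\qquad S(x)=\sum_{k:\Delta_k>x}\frac1{k\Delta_k}.$$

**Two-arm term:** $\omega_t=\min\{\sqrt t,1/\Delta_{\min}\}$, the usual regret bound when there are only two arms.

We prove that, for a universal constant $C$, every gap vector and every $t$,

$$\mathcal R_t\le C(\overline\Delta+\Phi_t)\qquad\text{and}\qquad\overline\Delta+\Phi_t\le C(\mathcal R_t+\omega_t).$$

The term $\omega_t$ can be removed if the optimal arm is unique and $t\ge\Delta_{\min}^{-2}$. FTL has the right total regret when the optimal arm is unique, but at a finite stage it can be off by a factor $\log K$. We introduce an anytime algorithm, Follow the Pack, that attains the upper bound without knowing the gaps.

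The standard gap-dependent rate for this problem is $\log(K)/\Delta_{\min}$, which is optimal as a function of $K$ and $\Delta_{\min}$ (Mourtada & Gaïffas, 2019; see also Cesari & Colomboni, 2026). Quantile bounds replace $K$ by the inverse proportion of good arms (Chaudhuri et al., 2009; Koolen & van Erven, 2015). The closest bound to ours is a sum of inverse gaps weighted by rank, due to Negrea et al. (2021). Section 3.3 compares $\Phi_t$ with these bounds. The worst case over orderings of a fixed gap vector is considered by Marinov et al. (2022). Optimality up to a two-arm term has an analogue in best arm identification (Chen & Li, 2016; Aronow et al., 2026).

Two ideas come from statistical learning. One is to count hypotheses by level of error (Haussler et al., 1996). The other is localization, in which only ratios of such counts matter (Catoni, 2007; Mourtada et al., 2023). To our knowledge, the formula for $\Phi_t$, its attainment at all stages without tuning, and the converse for each gap vector are new.

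## 2. FOLLOW THE LEADER

Let $\overline X_n^{(k)}$ be the empirical mean of arm $k$ after $n$ stages. FTL pulls a uniformly random arm at stage 1, and an arm maximizing $\overline X_n^{(k)}$ at stage $n+1$. Every algorithm that starts with a uniform pull satisfies

$$\mathbb ER_t=\overline\Delta+\int_0^\infty\sum_{n=1}^{t-1}\mathbb P\{\Delta_{\pi_{n+1}}>x\}\,dx. \tag{1}$$

The weights $1/k$ arise when the inner sum is bounded with the next lemma.

**Lemma 1.** *Let $m\ge1$, $A>0$ and $0<d_{m+1}\le\dots\le d_K$. Then*

$$\sum_{n\ge1}\min\Big\{1,\ \frac A{m^2}\sum_{k>m}k\,e^{-nd_k}\Big\}\le(A+3)\sum_{k>m}\frac1{kd_k}.$$

*Proof.* Let $V=\sum_{k>m}1/(kd_k)$. Since $\log\frac l{l-1}\le\frac3{2l}$ for $l\ge2$,

$$d_kV\ge\sum_{l=m+1}^k\frac1l\ge\frac23\log\frac km ,$$

so $e^{-3Vd_k}\le(m/k)^2$. The terms of the series are nonincreasing in $n$, so the series is at most the corresponding integral over $(0,\infty)$. Cutting that integral at $3V$ bounds it by

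$$3V+\frac A{m^2}\sum_{k>m}\frac k{d_k}e^{-3Vd_k}\le(3+A)V.\qquad\square$$

**Theorem 1.** *If the optimal arm is unique, FTL satisfies for all $t\ge1$*

$$\mathbb ER_t\le\overline\Delta+16\sum_{k=2}^K\frac1{k\Delta_k}.$$

*Proof.* By the Cauchy–Schwarz inequality, the centered difference of two rewards has log moment generating function at most $y^2/2$. Hence $\mathbb P\{\pi_{n+1}=k\}\le e^{-n\Delta_k^2/2}$. With $d_k=\max(\Delta_k,x)^2/2$, it follows that

$$\mathbb P\{\Delta_{\pi_{n+1}}>x\}\le\sum_{k\ge2}e^{-nd_k}.$$

Lemma 1 with $m=A=1$ bounds the integrand of (1) by $8\sum_{k\ge2}k^{-1}\max(\Delta_k,x)^{-2}$. Finally, $\int_0^\infty\max(\Delta_k,x)^{-2}dx=2/\Delta_k$. □

This sum is at most both $\log(K)/\Delta_{\min}$ and $\sum_{k\ge2}1/\Delta_k$. One may hope that FTL also attains its truncated version $\Phi_t$. We now show that it does not.

We use the following fact, here and in Section 3. If $P=\mathcal N(\theta,I)$ and $Q=\mathcal N(\theta',I)$, the Cauchy–Schwarz inequality gives, for every event $E$,

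$$P(E)^2\le Q(E)\,\mathbb E_Q[(dP/dQ)^2]=Q(E)\,e^{\|\theta-\theta'\|^2}. \tag{2}$$

In particular, a standard Gaussian exceeds $y\ge0$ with probability at least $e^{-y^2}/4$.

**Lemma 2.** *Let $K\ge10$ be even and $0<\Delta\le1$. Suppose that $K/2$ arms always pay $0$ and that the others are independent $\mathcal N(-\Delta,1/4)$. Then $\overline\Delta+\Phi_t\le2/\Delta$ for all $t$, whereas for all large $t$ FTL has*

$$\mathbb ER_t\ge\frac{\log(K/8)}{8\Delta}.$$

*Proof.* The first claim follows from $S(0)\le\log(2)/\Delta$. If $n\ge1$ and $4n\Delta^2\le\log(K/8)$, each Gaussian arm has a positive empirical mean with probability at least $2/K$. FTL then errs with probability at least $1-e^{-1}$. It also errs with probability $1/2$ at stage 1. Thus at least $\log(K/8)/(4\Delta^2)$ stages each cost $\Delta/2$ or more. □

The ties play no role. Lowering all but one of the constant arms by at most $1/t$ makes the optimal arm unique. It adds at most $1$ to $\Phi_t$ and leaves the lower bound intact.

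## 3. AN ANYTIME ALGORITHM FOR EVERY GAP VECTOR

In Lemma 2, FTL leaves a large group of good arms for a single lucky one. Among $j$ arms with equal means, noise alone can give the best $i$ a lead of order $\sqrt{\log(j/i)/n}$. Our algorithm spreads its pull over the largest group of leaders in which every lead can be explained in this way. Selection by such pairwise comparisons goes back to Lepski (1991), and is used by Catoni (2007) to choose among posterior distributions.

**Algorithm 1** Follow the Pack.

> At stage 1, pull an arm uniformly at random.
>
> At stage $n+1$, for $n\ge1$:
>
> 1. Sort the empirical means as $Y_1\ge\dots\ge Y_K$, breaking ties arbitrarily.
> 2. Say that position $i$ *drops* position $j>i$ if $Y_i-Y_j>6\sqrt{\log(j/i)/n}$.
> 3. Let $J$ be the largest position that no position drops.
> 4. Pull uniformly at random among the first $J$ arms, called the *pack*.

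Position 1 is never dropped, so $J$ is well defined.

### 3.1. Anytime upper bound

**Theorem 2** (Upper bound for Follow the Pack)**.** *For every problem, every $t\ge1$ and every $\varepsilon\ge0$,*

$$\mathbb ER_t\le\overline\Delta+2t\varepsilon+8640\sum_{k:\Delta_k>\varepsilon}\frac1{k\Delta_k}.$$

*In particular, $\mathbb ER_t\le\overline\Delta+8640\,\Phi_t$.*

We have not optimized the constants. The main point is the next lemma, a union bound that is discounted by the number of good arms.

**Lemma 3.** *Let $n\ge1$, $x>0$ and $m=N(x/2)$. Then*

$$\mathbb P\{\Delta_{\pi_{n+1}}>x\}\le\frac{12}{m^2}\sum_{k:\Delta_k>x}k\,e^{-n\Delta_k^2/288}.$$

*Proof.* Set $a=1/144$, $\gamma=\sqrt n\,x$, $g_k=2\sqrt n\Delta_k$ and

$$z_k=2\sqrt n\,(\overline X_n^{(k)}-\mu^*)=-g_k+\xi_k .$$

Call the arms $1,\dots,m$ *good* and the arms with $\Delta_k>x$ *bad*. Good arms have $g_k\le\gamma$ and bad arms have $g_k>2\gamma$. Let $F$ be the fraction of the pack that is bad. We must bound $\mathbb EF$.

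Write $z_{(1)}\ge\dots\ge z_{(K)}$ for the sorted values. Position $i$ drops $j>i$ exactly when

$$i\,e^{a(z_{(i)}-z_{(j)})^2}>j. \tag{3}$$

**Step 1: a reference level.** We have $\mathbb Ee^{y\xi_k}\le e^{y^2/2}$. Integrating against $y\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\xi_k^2/4}\le\sqrt2$.

Let $h=\lceil m/2\rceil$, $b=z_{(h)}$ and $\zeta=(-\gamma-b)_+$. At most $h-1$ arms lie strictly above $b$. If $\zeta>0$, at least $m/2$ good arms therefore have $\xi_l\le b+\gamma=-\zeta$. In all cases,

$$e^{\zeta^2/4}\le\frac2m\sum_{l\le m}e^{\xi_l^2/4},$$

so $\mathbb Ee^{\zeta^2/4}\le2\sqrt2$. Put $\eta_k=|\xi_k|+\zeta$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{9a\eta_k^2}=\mathbb Ee^{\eta_k^2/16}\le\mathbb E\big[e^{\xi_k^2/8}e^{\zeta^2/8}\big]\le2. \tag{4}$$

Since $b\ge-\gamma-\zeta$, we also have

$$z_l-b\le\gamma+\eta_l\ \text{ for every arm } l,\qquad z_k-b\le\eta_k-g_k/2\ \text{ for every bad arm } k. \tag{5}$$

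**Step 2: the pack is large, $J\ge h$.** Position $h$ does not drop $J$. By (3), every arm $k$ of the pack satisfies

$$J\ge h\,e^{a(b-z_{(J)})^2}\ge h\,e^{a(b-z_k)_+^2}.$$

If $k$ is bad, (5) gives $g_k/2\le(b-z_k)_++\eta_k$, hence $(b-z_k)_+^2\ge g_k^2/8-\eta_k^2$. Therefore

$$F\le\frac1h\sum_{k\text{ bad}}e^{a\eta_k^2-ag_k^2/8}.$$

**Step 3: the pack is small, $J<h$.** Dropping is transitive, because $\sqrt u+\sqrt v\ge\sqrt{u+v}$. Position $h$ is dropped; let $i$ be the smallest position that drops it. By transitivity $i$ is not dropped, so $i\le J$.

Define

$$U=\sum_{k\text{ bad}}\mathbb I_{\{z_k\ge b\}}e^{2a(z_k-b)^2},\qquad V=\sum_{l\text{ not bad}}\mathbb I_{\{z_l\ge b\}}e^{2a(z_l-b)^2},\qquad W=\sum_{k\text{ bad}}\mathbb I_{\{z_k\ge b\}}.$$

By (3), each of the first $i$ arms contributes at least $(h/i)^2$ to $U+V$. Thus $U+V\ge h^2/i\ge h^2/J$.

The whole pack lies at or above $b$, so $F\le W/J$. Using $W\le U$ and $\min(1,u^2)\le u$,

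$$F\le\min\Big\{1,\frac{W(U+V)}{h^2}\Big\}\le\frac Uh+\frac{WV}{h^2}.$$

Let $k$ be bad with $z_k\ge b$. By (5), $\eta_k\ge g_k/2$, and so

$$(z_k-b)^2\le\eta_k^2-g_k^2/4,\qquad 1\le e^{5a(\eta_k^2-g_k^2/4)}.$$

Moreover, any arm $l$ with $z_l\ge b$ satisfies $2(z_l-b)^2\le4\gamma^2+4\eta_l^2\le g_k^2+4\eta_l^2$. These inequalities give

$$U\le\sum_{k\text{ bad}}e^{2a\eta_k^2-ag_k^2/2},\qquad WV\le\sum_{k\text{ bad}}\ \sum_{l\text{ not bad}}e^{5a\eta_k^2+4a\eta_l^2-ag_k^2/4}.$$

**Step 4: taking expectations.** In both cases,

$$F\le\sum_{k\text{ bad}}e^{-ag_k^2/8}\Big(\frac{e^{2a\eta_k^2}}h+\frac1{h^2}\sum_{l\text{ not bad}}e^{5a\eta_k^2+4a\eta_l^2}\Big).$$

By (4) and Hölder's inequality, each exponential in the parentheses has expectation at most 2. There are $N(x)$ arms that are not bad, and $m\le N(x)<k$ for bad $k$. The expectation of the term in parentheses is thus at most $4/m+8k/m^2\le12k/m^2$. Finally, $ag_k^2/8=n\Delta_k^2/288$. □

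*Proof of Theorem 2.* Lemma 3, followed by Lemma 1 with $A=12$ and $d_k=\Delta_k^2/288$, gives

$$\sum_{n\ge1}\mathbb P\{\Delta_{\pi_{n+1}}>x\}\le4320\sum_{k:\Delta_k>x/2}\frac1{k\Delta_k^2}.$$

In (1), we use this bound for $x>2\varepsilon$ and the bound $t$ for $x\le2\varepsilon$. Arm $k$ then appears only if $\Delta_k>\varepsilon$, and only on an interval of length at most $2\Delta_k$. □

### 3.2. Lower bound for every gap vector

**Theorem 3.** *For every gap vector and every $t\ge1$,*

$$\mathcal R_t\ge\max\Big\{\overline\Delta,\ \frac{\Phi_t-92\,\omega_t}{12288}\Big\}.$$

*If the optimal arm is unique and $t\ge\Delta_{\min}^{-2}$, then also $\mathcal R_t\ge\omega_t/128$.*

The idea is to group the arms into blocks with common noise, so that many good arms behave like one. Because the gaps are prescribed exactly, a good block might be recognized by its size or by the differences between its means. The construction hides both, at all scales at once. We then compare problems that differ by a swap, as in Simchowitz et al. (2017).

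*Proof.* Under a uniformly random ordering of the arms, the first stage costs $\overline\Delta$.

For the main bound, fix $\varepsilon>0$ and set $m=N(\varepsilon)$. Bin 1 consists of the gaps in $[0,\varepsilon]$ and bin $i\ge2$ of those in $((i-1)\varepsilon,i\varepsilon]$, counted with multiplicity. Let $n_i$ be the size of bin $i$, and let $\ell_i=\log(N(i\varepsilon)/m)$.

**Step 1: hiding the sizes.** We cut each bin into blocks of consecutive gaps. Bin 1 is a single block, of size $m$.

Suppose that the blocks of the bins before $i$ have at most $i-1$ distinct sizes, each at most $m$. From bin $i$, first cut $\lfloor n_i/(im)\rfloor$ blocks of each of these sizes, which uses at most $n_i$ gaps. Cut the remainder into blocks of size $m$ and at most one smaller block. At most one new size appears, so the induction continues.

Bin $i$ has at most $2n_i/m+1$ blocks. Two properties follow.

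(a) Bins $1,\dots,i$ contain at most $2e^{\ell_i}+i\le3ie^{\ell_i}$ blocks in total.

(b) For each of these blocks, the number of blocks of the same size in bins $i+1,\dots,4i$ is at least

$$\sum_{j=i+1}^{4i}\Big(\frac{n_j}{4im}-1\Big)=\frac{e^{\ell_{4i}}-e^{\ell_i}-12i^2}{4i}.$$

**Step 2: hiding the differences within blocks.** Let $i(B)$ be the bin of block $B$ and $D_B$ its smallest gap. Write its vector of gaps as $D_B\mathbf 1+r_B$. Blocks consist of consecutive gaps, so $\sum_{B:\,i(B)=i}\|r_B\|_\infty\le\varepsilon$ for each $i$.

For each size $s$, take a Euclidean space with an orthonormal basis made of a vector $e_0$ and one vector $e_B$ per block of size $s$. Define a linear map $L_s$ from this space to $\mathbb R^s$, and vectors $\theta_B$, by

$$L_se_0=\mathbf 1,\qquad L_se_B=\frac{r_B}{i(B)\varepsilon},\qquad\theta_B=-D_Be_0-i(B)\varepsilon\,e_B .$$

Partition the arm labels into fixed *slots*, one per block and of the same size. Let $\sigma$ be a uniformly random size-preserving bijection from blocks to slots. Given $\sigma$, the rewards in slot $\sigma(B)$ are

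$$L_s(\theta_B+Z/4),\qquad s=|B|,$$

where the vectors $Z$ are standard Gaussian and independent across slots and stages.

The mean of this vector is $-D_B\mathbf 1-r_B$, so the problem has exactly the prescribed gaps. Each reward is Gaussian with variance at most

$$\frac1{16}\Big(1+\sum_B\frac{\|r_B\|_\infty^2}{i(B)^2\varepsilon^2}\Big)\le\frac1{16}\Big(1+\sum_{i\ge1}\frac1{i^2}\Big)<\frac14,$$

so the problem is admissible. We may let the algorithm observe the vectors $\theta_B+Z/4$ themselves, indexed by slot.

**Step 3: swapping two blocks.** Let

$$u_i=\ell_{4i}-2\ell_i-\log(288\,i^3),$$

and fix $i$ with $u_i\ge0$. Then $e^{\ell_{4i}}\ge2(e^{\ell_i}+12i^2)$, so the count in (b) is at least $e^{\ell_{4i}}/(8i)$.

Fix $n\ge0$. Let $p_B$ be the probability, averaged over $\sigma$, that $\pi_{n+1}$ lies in slot $\sigma(B)$. These numbers sum to 1. Hence every $B$ with $i(B)\le i$ has a partner $B'$ of the same size with $i<i(B')\le4i$ and $p_{B'}\le8ie^{-\ell_{4i}}$.

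Exchanging the slots of $B$ and $B'$ preserves the law of $\sigma$. It changes the means in two slots, and $\|\theta_B-\theta_{B'}\|^2\le3(4i\varepsilon)^2$. After scaling the noise to unit variance, the mean of the first $n$ observations moves by a squared distance of at most

$$n\cdot2\cdot16\cdot3(4i\varepsilon)^2=1536\,ni^2\varepsilon^2 .$$

Apply (2) to the event $\{\pi_{n+1}\in\sigma(B)\}$ and average over $\sigma$ with Jensen's inequality. This gives $p_B^2\le p_{B'}\exp(1536\,ni^2\varepsilon^2)$. Summing over the blocks counted in (a),

$$\mathbb P\{\Delta_{\pi_{n+1}}\le i\varepsilon\}\le3ie^{\ell_i}\sqrt{8i}\,\exp\Big(\frac{1536\,ni^2\varepsilon^2-\ell_{4i}}2\Big)=\frac12\exp\Big(\frac{1536\,ni^2\varepsilon^2-u_i}2\Big).$$

The gap of the pulled arm thus exceeds $i\varepsilon$ with probability at least $1/2$ whenever $0\le n\le u_i/(1536\,i^2\varepsilon^2)$. Every gap satisfies $\Delta\ge\varepsilon\sum_{i\ge1}\mathbb I_{\{\Delta>i\varepsilon\}}$, so

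$$\mathcal R_t\ge\frac\varepsilon2\min\Big\{t,\ \frac1{1536\,\varepsilon^2}\sum_{i\ge1}\frac{(u_i)_+}{i^2}\Big\}. \tag{6}$$

**Step 4: summing over the scales.** Let $w_i=1/(i^2-1/4)$. Then $i^{-2}\ge\frac34w_i$ and $\sum_{i\ge j}w_i=1/(j-1/2)$.

For $k>m$, put $j_k=\lceil\Delta_k/\varepsilon\rceil\ge2$, so that $\ell_i=\sum_{k>m}\log\big(\frac k{k-1}\big)\mathbb I_{\{j_k\le i\}}$. Hence

$$\sum_iw_i(\ell_{4i}-2\ell_i)=\sum_{k>m}\log\Big(\frac k{k-1}\Big)\Big(\frac1{\lceil j_k/4\rceil-1/2}-\frac2{j_k-1/2}\Big).$$

For every integer $j\ge2$ we have $\lceil j/4\rceil-1/2\le(j-1/2)/3$. This is immediate for $j\le4$, and follows from $\lceil j/4\rceil\le(j+3)/4$ for $j\ge5$. Also, $j_k-1/2\le3\Delta_k/(2\varepsilon)$ and $\log\frac k{k-1}\ge\frac1k$. The last display is therefore at least $\frac23\varepsilon S(\varepsilon)$.

Since $\sum_i\log(i)/i^2<1$, we have $\sum_iw_i\log(288\,i^3)\le2\log288+\frac{16}5<15$. Thus

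$$\sum_i\frac{(u_i)_+}{i^2}\ge\frac34\Big(\frac23\varepsilon S(\varepsilon)-15\Big)\ge\frac{\varepsilon S(\varepsilon)-23}2,$$

and (6) becomes

$$\mathcal R_t\ge\min\Big\{\frac{t\varepsilon}2,\ \frac{S(\varepsilon)-23/\varepsilon}{6144}\Big\}. \tag{7}$$

**Step 5: choosing $\varepsilon$.** We may assume $\Phi_t\ge\omega_t$, since the claim is otherwise trivial. Take $\varepsilon=\max\{\Phi_t/(2t),\Delta_{\min}/2\}$. Then $t\varepsilon\ge\Phi_t/2$ and $1/\varepsilon\le2\omega_t$.

Moreover $S(\varepsilon)\ge\Phi_t/2$. If $\varepsilon=\Phi_t/(2t)$, this follows from the definition of $\Phi_t$. Otherwise $S(\varepsilon)=S(0)\ge\Phi_t$. Substituting in (7) proves the first claim.

For the second claim, take independent Gaussian arms of variance $1/16$, and consider the two problems obtained by exchanging the two best arms. After $n$ stages, their Kullback–Leibler divergence is $16n\Delta_{\min}^2$. By Pinsker's inequality, their two probabilities of a suboptimal pull sum to at least $1/2$ for $0\le n\le1/(32\Delta_{\min}^2)$. One of them has regret at least $1/(128\Delta_{\min})=\omega_t/128$. □

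Theorems 2 and 3 together give our main result.

**Theorem 4.** *There is a universal constant $C$ such that, on every problem and at every stage, Follow the Pack satisfies*

$$\mathbb ER_t\le C(\mathcal R_t+\omega_t).$$

*It satisfies $\mathbb ER_t\le C\,\mathcal R_t$ if $\Phi_t\ge184\,\omega_t$, and also if the optimal arm is unique and $t\ge\Delta_{\min}^{-2}$.*

Some correction to $\Phi_t$ is needed in Theorem 3. Suppose that a single arm is suboptimal, with gap $\Delta=1/\sqrt{Kt}$. Then $\Phi_t=t\Delta$, while uniform pulls cost only $t\Delta/K$.

The proof also shows that Theorem 1 is tight. If the optimal arm is unique and $t$ is large, then $m=1$, every block is a singleton and the arms are independent with variance $1/16$. The regret of FTL on these problems does not depend on the ordering. Its total regret on independent Gaussian arms of that variance is therefore of order $\overline\Delta+\sum_{k\ge2}1/(k\Delta_k)$, for every gap vector with $\Delta_2>0$.

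### 3.3. Comparison with other algorithms

Since $\sum_{k>j}1/k\le\log(K/j)$, the choices $x=\Delta_j$ and $x=\Delta_j+\sqrt{\log(K/j)/t}$ give, for $j<K$,

$$\Phi_t\le t\Delta_j+\min\Big\{\frac{\log(K/j)}{\Delta_{j+1}},\ 2\sqrt{t\log(K/j)}\Big\}.$$

We also have $\Phi_t\le S(0)\le\sum_{k:\Delta_k>0}1/\Delta_k$. Up to constants and the cost of the first stage, Theorem 2 thus implies the three bounds of Degenne & Perchet (2016). It also implies the bound $t\Delta_j+\sqrt{t\log(K/j)}$ that follows from quantile guarantees. Two examples show that the improvement can be unbounded.

First, let $\Delta_k=(k-1)\Delta$ and let $t$ be large. Then $\Phi_t\le1/\Delta$, while $\log(K)/\Delta_{\min}$ and $\sum_{k\ge2}1/\Delta_k$ are both of order $\log(K)/\Delta$. The bound of Negrea et al. (2021), which holds in a broader semi-adversarial model, gives $1/\Delta_k$ a weight of order $\sqrt{\log K}\,(\sqrt{\log k}-\sqrt{\log(k-1)})$. Here it is of order $\sqrt{\log K}/\Delta$.

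Second, suppose that $N(2x)\le2^dN(x)$ for all $x>0$. Then

$$S(x)\le\sum_{k:\Delta_k>x}\frac{\log\frac k{k-1}}{\Delta_k}=\int_x^\infty\log\frac{N(y)}{N(x)}\,\frac{dy}{y^2}\le\frac{d(1+\log2)}x ,$$

so $\Phi_t\le3\sqrt{dt}$ whatever the number of arms. For $\Delta_k=((k-1)/K)^{1/d}$, with $d$ an integer, $t\ge2d$ and $K$ large, the quantile bound above is of order $\sqrt{dt\log(t/d)}$. Localized PAC-Bayesian bounds can also remove this logarithm, with a suitably chosen temperature (Catoni, 2007). However, no choice of temperatures made in advance works for all gaps.

**Lemma 4.** *There is $c>0$ such that the following holds for all large even $K$. Suppose that an algorithm pulls arm $k$ at stage $n+1$ with probability proportional to $\exp(\lambda_n\overline X_n^{(k)})$, for a deterministic sequence $\lambda_n\ge0$. Then, on some problem and at some stage,*

$$\mathbb ER_t\ge c\sqrt{\log K}\,(\overline\Delta+\Phi_t).$$

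*Proof.* Let $\beta=(\log K)^{1/4}$, take an integer $T\ge(\log K)^2$ and set $t=T+1$.

Suppose first that $\lambda_n\le\beta\sqrt T$ for at least half of the indices $n\in\{1,\dots,T\}$. Let one arm always pay $0$ and the others always pay $-\Delta$, with $\Delta=\log(K-1)/(\beta\sqrt T)\le1$. At those indices the algorithm errs with probability at least $1/2$, so $\mathbb ER_t\ge T\Delta/4$. Since $\overline\Delta+\Phi_t\le2\log(K)/\Delta$, the ratio is at least $\log^2(K-1)/(8\beta^2\log K)$.

Otherwise, $\lambda_n>\beta\sqrt T$ for at least half of the indices. Take the problem of Lemma 2 with $\Delta=\beta/(32\sqrt T)$. At such an index, each Gaussian arm has empirical mean at least $\Delta$ with probability at least $e^{-\beta^2/64}/4$.

For large $K$, Chebyshev's inequality shows that at least $Ke^{-\beta^2/64}/16$ arms do so, with probability at least $1/2$. Each of them has weight at least $e^{\beta^2/32}$. Together they then outweigh the optimal arms, whose total weight is $K/2$. Hence $\mathbb ER_t\ge T\Delta/8$, and the ratio is at least $T\Delta^2/16=\beta^2/16384$. □

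## 4. CONCLUSION

With full information, the $k$-th best arm costs $1/(k\Delta_k)$. Truncating the sum of these costs gives the optimal regret for each gap vector and each stage, up to universal constants, the first stage and a two-arm term. FTL attains the untruncated sum when the optimal arm is unique. Follow the Pack attains the truncated one on all problems and at all stages.

We have not determined the exact order of $\mathcal R_t$ when it lies below the two-arm term, as can happen when almost all arms are nearly optimal. It also remains open whether a bound of order $\overline\Delta+\Phi_t$ is compatible with $O(\sqrt{t\log K})$ regret against an adversary.
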